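\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\oP}{\overline{\mathcal{P}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bP}{\bm{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Tight Joint Lower Bounds for the Hellinger Distances among Several Measures with Given Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nishiyama found the least Hellinger distance between two probability measures with given means and variances, and showed that two points suffice to reach it. For three or more measures, the resulting pairwise bounds cannot in general be reached together. We determine the tight joint bounds for any number $N$ of measures on the real line. An explicit family of inequalities gives the infimum of every continuous nondecreasing function of the pairwise distances, and $N$ points suffice. With moments given up to any even order $2k$, the infimum is described exactly by one linear matrix inequality, and the optimal number of points is $kN$. We also obtain closed forms for separated means on the line and for equidistant means in Euclidean space.
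\end{abstract}

\section{Introduction}
Two probability measures cannot be close if their means are far apart relative to their standard deviations. The sharp form of this principle is the Hammersley--Chapman--Robbins bound for the chi-squared divergence~\cite{CR}, and it was obtained in~\cite{NS} for the relative entropy. For the squared Hellinger distance, Nishiyama~\cite[Theorem~1]{N20} proved that measures with means $m_1\ne m_2$ and variances $\sigma_1^2,\sigma_2^2$ satisfy
\begin{align}\label{pair}
H^2(P_1,P_2)\ge 1-\frac{\sigma_1+\sigma_2}{\sqrt{(m_1-m_2)^2+(\sigma_1+\sigma_2)^2}},
\end{align}
with equality for a pair on two points, and that the infimum is zero if $m_1=m_2$. The same pair is extremal for the $\alpha$-divergences with $\alpha\in[-1,2]$~\cite{N21}, and Salazar~\cite{Sal} extended this to a class of quantum $f$-divergences. When more moments of two measures are known, Bach~\cite{Bach} gives a dual formula and convex relaxations for $f$-divergences, and Lasserre~\cite{Las} treats the total variation distance. For more than two measures, the closest result we know is due to Derumigny and Schmidt-Hieber~\cite{DS}. In their study of the bias-variance trade-off, they bound the spread of $N$ means by the variances and the eigenvalues of Hellinger affinity matrices.

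Here we solve the extremal problem of~\cite{N20} for $N$ measures and $2k$ moments; the original theorem is the case $N=2$, $k=1$. Theorem~\ref{thm1} gives a complete family of inequalities for means and variances, which contains both \eqref{pair} and the inequality of~\cite{DS}. Theorem~\ref{thm2} treats higher moments and describes the minimizers, and Theorem~\ref{thm3} gives two closed forms. The gain over applying \eqref{pair} to each pair is unbounded: in terms of affinities, its worst-case order is exactly $\sqrt N$ (Proposition~\ref{prop}).

Several tools are borrowed. Lemma~\ref{lem1} uses the standard operator construction for the truncated matrix Hamburger moment problem (on that problem, see~\cite{Bol}). Passing from an operator to its spectral measures is also familiar from quantum estimation~\cite{Per}. Our count of the double roots of a determinant extends the count in~\cite[Lemma~3]{N20}, and for $N=2$ the dual formula \eqref{dual} is a version of the one in~\cite{Bach}. The weighted Cauchy--Schwarz step in Theorem~\ref{thm3}a) follows Hardy's proof of Carlson's inequality~\cite{Har}. The scalar problem in Lemma~\ref{lem4} was studied by Rungta and Caves~\cite{RC} in entanglement theory. Proofs of all four lemmas are included.

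\section{Joint lower bounds for the squared Hellinger distances}
\subsection{Preliminaries}
Fix integers $N\ge2$ and $k\ge1$. All matrices are real, and $B\succeq0$ means that $B$ is symmetric and positive semidefinite. Measures are Borel measures on $\R$ unless stated otherwise.

\begin{definition}
Let $\bP=(P_1,\dots,P_N)$ be probability measures with densities $p_i$ relative to a common measure $\mu$. Their \emph{affinities} and \emph{squared Hellinger distances} are
\begin{align}
\rho_{ij}:=\int\sqrt{p_ip_j}\dd\mu,\qquad
H^2(P_i,P_j):=\frac12\int(\sqrt{p_i}-\sqrt{p_j})^2\dd\mu=1-\rho_{ij}.
\end{align}
We write $\bP\in\cP_K$ if all the $P_i$ are concentrated on one set of at most $K$ points.
\end{definition}

\begin{definition}
\emph{Moment data} are an array $M=(m_{i,l})$, $1\le i\le N$, $0\le l\le2k$, each row of which is the moment sequence of some probability measure. The data are \emph{nondegenerate} if each Hankel matrix $(m_{i,r+s})_{r,s=0}^k$ is positive definite. Let $\cP[M]$ be the set of $\bP$ with
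\begin{align}
\int x^l\dd P_i=m_{i,l}\qquad(1\le i\le N,\ 0\le l\le2k).
\end{align}
Let $\oP[M]$ be the larger set in which the equalities for $l=2k$ are replaced by ``$\le$''. For $k=1$ we specify $M$ by the means $m_i$ and the variances $\sigma_i^2$.
\end{definition}

The set $\oP[M]$ is needed because a vanishing amount of mass can carry part of the top moment to infinity. This already happens in~\cite{N20} when the means are equal. Every member of $\oP[M]$ is a limit of members of $\cP[M]$ (Lemma~\ref{lem2}).

\begin{definition}
A \emph{cost} is a continuous function $\Phi$ of variables $\delta_{ij}\in[0,2]$, $i<j$, which is nondecreasing in each variable. We write $\Phi(\bP)$ for its value at $\delta_{ij}=H^2(P_i,P_j)$. For $G\succeq0$ with unit diagonal, $\Phi[G]$ is its value at $\delta_{ij}=1-G_{ij}$.

A \emph{weight matrix} is a symmetric matrix $W=(w_{ij})$ with nonnegative entries and zero diagonal, such that the pairs with $w_{ij}>0$ form a connected graph on $\{1,\dots,N\}$. It defines the cost $\Phi_W(\bP):=\sum_{i,j}w_{ij}H^2(P_i,P_j)$.
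\end{definition}

The costs $\max_{i<j}(\delta_{ij}-\delta^0_{ij})$ decide whether prescribed distances $\delta^0_{ij}$ can be met simultaneously, up to an arbitrarily small error. Knowing the infimum of every cost therefore amounts to knowing all joint lower bounds.

\subsection{Main results}

\begin{theorem}\label{thm1}
Let $M$ consist of means $m_i\in\R$ and variances $\sigma_i^2\ge0$. Let $\cG$ be the set of $N\times N$ matrices $G\succeq0$ with unit diagonal such that
\begin{align}\label{main}
\sum_{i<j}A_{ij}(m_j-m_i)G_{ij}\le
\sum_i\sigma_i\Bigl(\sum_{j,l}A_{ij}A_{il}\,(G_{jl}-G_{ij}G_{il})\Bigr)^{1/2}
\end{align}
for every antisymmetric matrix $A$.
\begin{enumerate}[a)]
\item For every $\bP\in\oP[M]$, the matrix $(\rho_{ij})$ belongs to $\cG$.
\item For every $G\in\cG$ there is $\bP\in\oP[M]\cap\cP_N$ with $H^2(P_i,P_j)\le1-G_{ij}$ for all $i,j$.
\item For every cost $\Phi$,
\begin{align}
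\inf_{\bP\in\cP[M]}\Phi(\bP)=\min_{G\in\cG}\Phi[G]=\min_{\bP\in\oP[M]\cap\cP_N}\Phi(\bP).
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
Deferred to Subsection~\ref{proofs}.
\end{proof}

\begin{remark}
For $N=2$, condition \eqref{main} reads $|m_1-m_2|\,|G_{12}|\le(\sigma_1+\sigma_2)\sqrt{1-G_{12}^2}$. Thus a) gives \eqref{pair}, and b) gives an extremal pair on two points. If $m_1\ne m_2$, this pair has exactly the prescribed variances, since the right side of \eqref{pair} strictly decreases in $\sigma_1+\sigma_2$. If $m_1=m_2$, then $G_{12}=1$ is allowed and the infimum is zero.
\end{remark}

\begin{remark}
The proof of a) applies unchanged to the means and variances of a statistic on any sample space. Suppose that all $\rho_{ij}>0$, and let $\lambda$ be the largest eigenvalue among the $N$ matrices $(\rho_{jl}/(\rho_{ij}\rho_{il})-1)_{j,l\ne i}$. The single choice $A_{ij}=(m_j-m_i)/\rho_{ij}$, followed by the Cauchy--Schwarz inequality, gives $\sum_{i,j}(m_i-m_j)^2\le4\lambda\sum_i\sigma_i^2$. This is the inequality of~\cite[Section~2]{DS}.
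\end{remark}

For higher moments, let $\cC[M]$ be the set of sequences $C=(C_0,\dots,C_{2k})$ of symmetric $N\times N$ matrices satisfying
\begin{align}\label{lmi}
(C_{r+s})_{r,s=0}^k\succeq0,\qquad (C_l)_{ii}=m_{i,l}\quad\text{for all }i,l.
\end{align}
This set is compact, because the block matrix has a fixed diagonal. For a polynomial $\phi(x)=\sum_{l\le2k}c_lx^l$, put $M_i(\phi):=\sum_lc_lm_{i,l}$.

\begin{theorem}\label{thm2}
Let $M$ be moment data of order $2k$, and let $W$ be a weight matrix.
\begin{enumerate}[a)]
\item For every cost $\Phi$,
\begin{align}
\inf_{\bP\in\cP[M]}\Phi(\bP)=\min_{C\in\cC[M]}\Phi[C_0]=\min_{\bP\in\oP[M]\cap\cP_{kN}}\Phi(\bP).
\end{align}
In particular, $\Phi_W^*:=\inf_{\cP[M]}\Phi_W$ is the value of a semidefinite program of size $(k+1)N$.
\item If $M$ is nondegenerate, then
\begin{align}\label{dual}
\Phi_W^*=\sum_{i,j}w_{ij}-\min\sum_iM_i(\phi_i).
\end{align}
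The minimum is over polynomials $\phi_1,\dots,\phi_N$ of degree at most $2k$ such that
\begin{align}\label{L}
L(x):=\diag(\phi_1(x),\dots,\phi_N(x))-W\succeq0\quad\text{for all }x\in\R.
\end{align}
\item $\Phi_W^*=0$ if and only if $m_{1,l}=\dots=m_{N,l}$ for all $l\le2k-1$.
\item If $M$ is nondegenerate and $\Phi_W^*>0$, then one set of at most $kN$ points carries all minimizers of $\Phi_W$ in $\oP[M]$. The minimizer is unique if $N=2$, and also if $k=1$ and $w_{ij}=w_iw_j$ for $i\ne j$, with all $w_i>0$.
\item For every $N$ and $k$, the number $kN$ in a) and d) is optimal.
\end{enumerate}
\end{theorem}
\begin{proof}
Deferred to Subsection~\ref{proofs}.
\end{proof}

The next result gives closed forms for the average
\[
\overline{H^2}(\bP):=\frac1{N(N-1)}\sum_{i\ne j}H^2(P_i,P_j).
\]

\begin{theorem}\label{thm3}
Let $P_1,\dots,P_N$ be probability measures on $\R^d$ with means $m_i$. Let $a>0$, and let $\sigma^2:=\frac1N\sum_i\int|x-m_i|^2\dd P_i<\infty$.
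\begin{enumerate}[a)]
\item If $d=1$ and $|m_i-m_j|\ge a$ for $i\ne j$, then
\begin{align}\label{sep}
\overline{H^2}(\bP)\ge\frac{N-\Lambda(\sigma/a)}{N-1},\qquad
\Lambda(s):=\inf_{b>0}\,(s^2+b^2)\frac{\pi\coth(\pi b)}{b}.
\end{align}
For each $s>0$, no constant smaller than $\Lambda(s)$ is valid for all $N$, even if the means are equally spaced and the variances are equal.
\item If $|m_i-m_j|=a$ for $i\ne j$, put $\tau:=\bigl(1+\frac{2N\sigma^2}{(N-1)a^2}\bigr)^{-1/2}$ and $\tau_0:=\frac{N-2}{N-1}$. Then
\begin{align}\label{simplex}
\overline{H^2}(\bP)\ge h_N(\tau):=
\begin{dcases}
\frac{N-1}{N}\,\tau^2,&\tau<\tau_0,\\
\frac1N\Bigl(\sqrt{1+(N-1)\tau}-\sqrt{1-\tau}\Bigr)^2,&\tau\ge\tau_0.
\end{dcases}
\end{align}
Equality is attained, with equal variances, for all such means and every $\sigma$. It is attained on $N$ points if $\tau\ge\tau_0$, while $N+1$ points are necessary and sufficient if $\tau<\tau_0$.
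\end{enumerate}
\end{theorem}
\begin{proof}
Deferred to Subsection~\ref{proofs}.
\end{proof}

\begin{remark}
For means spaced by $a$ and a common variance $\sigma^2>0$, averaging \eqref{pair} gives \eqref{sep} with $(4\sigma/a+o(1))\log N$ in place of the constant $\Lambda(\sigma/a)$. Item b) shows that the $N$-point property of Theorem~\ref{thm1} already fails for three measures in the plane.
\end{remark}

We now measure how much can be lost by treating the pairs separately. Let $1-\rho^*_{ij}$ be the bound \eqref{pair} for the pair $(i,j)$, with $\rho_{ij}^*:=1$ if $m_i=m_j$.

\begin{proposition}\label{prop}
Let $c_N$ be the supremum of the numbers $c$ such that, for all means and variances $M$, some $\bP\in\oP[M]$ has $\rho_{ij}\ge c\rho^*_{ij}$ for all $i\ne j$. Then
\begin{align}
\frac1{2\sqrt{N-1}}\le c_N\le\frac1{\sqrt{N-1}}.
\end{align}
\end{proposition}
\begin{proof}
Deferred to Subsection~\ref{proofs}.
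\end{proof}

\subsection{Examples}
\begin{enumerate}[1)]
\item Take means $-1,0,1$ and unit variances. With $A_{12}=A_{23}=1$ and $A_{13}=0$, inequality \eqref{main} becomes
\[
\rho_{12}+\rho_{23}\le\sqrt{1-\rho_{12}^2}+\sqrt{1-\rho_{23}^2}+\sqrt{2-2\rho_{13}-(\rho_{12}-\rho_{23})^2}.
\]
At the values $\rho_{12}=\rho_{23}=2/\sqrt5$ and $\rho_{13}=1/\sqrt2$ allowed by \eqref{pair}, the two sides are about $1.79$ and $1.66$. Hence the three pairwise bounds cannot be approached together.

\item Take $N=100$, $m_i=i$ and unit variances. Averaging \eqref{pair} bounds $\overline{H^2}$ from below by about $0.864$. The choice $b=1$ in \eqref{sep} gives $0.946$. For Gaussian measures with these moments, $\overline{H^2}\approx0.960$.

\item Let $P_1$ and $P_2$ have the same first four moments as $\mathcal N(1,1)$ and $\mathcal N(-1,1)$, namely $(\pm1,2,\pm4,10)$. Put
\[
f(x)=x^2-5.7x+11.2,\qquad g(x)=x^2-3.3x+0.4,
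\]
so that $f(x)f(-x)-g(x)g(-x)=125.28$. Let $\phi_1=(f^2+g^2)/125.28$ and $\phi_2(x)=\phi_1(-x)$. By the Cauchy--Schwarz inequality $\phi_1\phi_2\ge1$, so \eqref{L} holds with $w_{12}=1$. Since $M_1(f^2)=71.94$ and $M_1(g^2)=4.5$, formula \eqref{dual} yields
\[
H^2(P_1,P_2)\ge1-\frac{76.44}{125.28}>0.389.
\]
The bound \eqref{pair} is about $0.293$, and the Gaussian pair has $H^2=1-e^{-1/2}\approx0.393$.
\end{enumerate}

\subsection{Proofs}\label{proofs}
Lemmas~\ref{lem1} and~\ref{lem2} are used for Theorems~\ref{thm1} and~\ref{thm2}. Lemmas~\ref{lem3} and~\ref{lem4} are used for Theorem~\ref{thm3}.

\begin{lemma}\label{lem1}
Let $C_0,\dots,C_{2k}$ be symmetric $N\times N$ matrices, where $N=1$ is allowed. Suppose that $(C_{r+s})_{r,s=0}^k\succeq0$ and that $C_0$ has unit diagonal. Then there is $\bP\in\cP_{kN}$ such that, for all $i,j$,
\[
\int x^l\dd P_i=(C_l)_{ii}\quad(l<2k),\qquad
\int x^{2k}\dd P_i\le(C_{2k})_{ii},\qquad \rho_{ij}\ge(C_0)_{ij}.
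\]
\end{lemma}
\begin{proof}
Choose Euclidean vectors $e_{i,r}$, $1\le i\le N$, $0\le r\le k$, with $\ip{e_{i,r}}{e_{j,s}}=(C_{r+s})_{ij}$. Let $V$ be the span of those with $r<k$, and let $\Pi$ be the orthogonal projection onto $V$. For $r,s<k$ we have
\begin{align}\label{shift}
\ip{e_{i,r+1}}{e_{j,s}}=\ip{e_{i,r}}{e_{j,s+1}}.
\end{align}
If $\sum_{i}\sum_{r<k}c_{i,r}e_{i,r}=0$, then \eqref{shift} shows that $\sum_i\sum_{r<k}c_{i,r}e_{i,r+1}$ is orthogonal to $V$. Hence $Te_{i,r}:=\Pi e_{i,r+1}$, $r<k$, defines a linear operator on $V$. It is symmetric, again by \eqref{shift}.

Write $T=\sum_uu\,\Pi_u$, where $u$ runs over the distinct eigenvalues and $\Pi_u$ are the spectral projections. There are at most $\dim V\le kN$ eigenvalues. Define probability measures by
\[
P_i(\{u\}):=|\Pi_ue_{i,0}|^2.
\]
By induction, $T^re_{i,0}=\Pi e_{i,r}$ for $r\le k$. Therefore
\[
\int x^{r+s}\dd P_i=\ip{\Pi e_{i,r}}{\Pi e_{i,s}}\qquad(r,s\le k).
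\]
If $s<k$, then $e_{i,s}\in V$ and the right side equals $(C_{r+s})_{ii}$. If $r=s=k$, it is at most $|e_{i,k}|^2=(C_{2k})_{ii}$. Finally,
\[
\rho_{ij}=\sum_u|\Pi_ue_{i,0}|\,|\Pi_ue_{j,0}|\ge\sum_u\ip{\Pi_ue_{i,0}}{\Pi_ue_{j,0}}=(C_0)_{ij}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem2}
Every member of $\oP[M]$ is a limit in total variation of members of $\cP[M]$. Consequently, every cost has the same infimum on the two sets.
\end{lemma}
\begin{proof}
Fix $\bP\in\oP[M]$ and $i$. Let $Q$ be a probability measure with moments $m_{i,0},\dots,m_{i,2k}$, and put $\Delta:=m_{i,2k}-\int x^{2k}\dd P_i\ge0$.

Suppose that the $i$-th Hankel matrix is singular. Then $\int f^2\dd Q=0$ for a nonzero polynomial $f$ of degree at most $k$. The coefficient of $x^{2k}$ in $f^2$ is nonnegative, so $\int f^2\dd P_i\le0$. Thus $P_i$ and $Q$ are carried by the at most $k$ zeros of $f$. Their moments of orders $0,\dots,k-1$ agree, so $P_i=Q$ and no approximation is needed.

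Suppose that the Hankel matrix is positive definite, and let $0<\epsilon<1$. It stays positive definite when $m_{i,2k}$ is increased by $(1-\epsilon)\Delta/\epsilon$. Append $0$ and a sufficiently large number to this modified sequence, so that the Hankel matrix of the next size is positive definite too. Lemma~\ref{lem1}, for one measure and with $k+1$ in place of $k$, gives a probability measure $R_\epsilon$ with the modified moments up to order $2k$. Then $(1-\epsilon)P_i+\epsilon R_\epsilon$ has moments $m_{i,0},\dots,m_{i,2k}$, and it tends to $P_i$ as $\epsilon\to0$.

The last assertion holds because $H$ is a metric and $H^2$ is at most the total variation distance.
\end{proof}

\begin{lemma}\label{lem3}
If real numbers $m_i$ satisfy $|m_i-m_j|\ge1$ for $i\ne j$, then for all $x\in\R$ and $b>0$,
\[
\sum_i\frac1{(x-m_i)^2+b^2}\le S(b):=\sum_{n\in\mathbb Z}\frac1{n^2+b^2}=\frac{\pi\coth(\pi b)}b.
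\]
\end{lemma}
\begin{proof}
Let $t$ be the minimum of $1$ and the nonnegative differences $m_i-x$. In increasing order, the nonnegative differences are at least $t,t+1,\dots$. The absolute values of the negative differences, in increasing order, are at least $1-t,2-t,\dots$. So the sum is at most
\[
\sum_{n\in\mathbb Z}\frac1{(n+t)^2+b^2}=\frac\pi b\sum_{n\in\mathbb Z}e^{-2\pi b|n|}\cos(2\pi nt),
\]
where we used Poisson summation. The right side is largest at $t=0$, where it equals $\pi\coth(\pi b)/b$.
\end{proof}

\begin{lemma}\label{lem4}
Put $n=N-1$. For a probability vector $y\in\R^N$ let
\[
t(y):=\frac{N\sum_iy_i^2-1}{n},\qquad \eta(y):=\frac{N-(\sum_i\sqrt{y_i})^2}{n},
\]
and for $\theta\in[0,1]$ let $y^\theta:=\frac1N(1+n\theta,1-\theta,\dots,1-\theta)$. The function $t\mapsto h_N(\sqrt t)$ is convex and increasing on $[0,1]$, and
\begin{align}\label{scalar}
\eta(y)\ge h_N\bigl(\sqrt{t(y)}\bigr)\ge\frac nN\,t(y).
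\end{align}
The two ends of \eqref{scalar} are equal only if $y=y^0$ or $y$ is a permutation of $y^{\tau_0}$.
\end{lemma}
\begin{proof}
Define $g(\theta^2):=(\sqrt{1+n\theta}-\sqrt{1-\theta})^2/N$. This is an increasing bijection of $[0,1]$, and direct calculation gives $t(y^\theta)=\theta^2$ and $\eta(y^\theta)=g(\theta^2)$.

Given $y$, choose $\theta$ with $g(\theta^2)=\eta(y)\in[0,1]$. Let $z_i=\sqrt{y_i}$, and let $(\beta,\gamma,\dots,\gamma)$ be the square roots of the entries of $y^\theta$. These two vectors have the same average $\bar z$ and the same sum of squares. The Cauchy--Schwarz inequality, applied to $z_i-\bar z=-\sum_{j\ne i}(z_j-\bar z)$, gives
\[
(z_i-\bar z)^2\le\frac nN\sum_j(z_j-\bar z)^2=(\beta-\bar z)^2.
\]
Hence $z_i\in[0,\beta]$. The monic quartic $q(z)=(z-\gamma)^2(z-\beta)(z+\beta+2\gamma)$ has no cubic term and is nonpositive on $[0,\beta]$. Therefore
\[
\sum_iz_i^4-(\beta^4+n\gamma^4)=\sum_iq(z_i)\le0.
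\]
This says that $t(y)\le\theta^2$, that is, $\eta(y)\ge g(t(y))$. Equality forces every $z_i\in\{\beta,\gamma\}$, and then $y$ is a permutation of $y^\theta$.

It remains to study $g$. For $t=\theta^2<1$, use the parameter $s=\beta/\gamma\in[1,\infty)$, for which
\[
\theta=\frac{s^2-1}{s^2+n},\qquad g(t)=\frac{(s-1)^2}{s^2+n},\qquad
g(t)-\frac nNt=\frac{(s-n)^2}{N(s+1)^2}\,t.
\]
The value $s=n$ corresponds to $\theta=\tau_0$. Since also $g(1)=1$, we get $g(t)\ge nt/N$ on $[0,1]$, with equality only at $t=0$ and $t=\tau_0^2$. Differentiation gives
\[
g'(t)=\frac{(s+n)(s^2+n)}{2Ns(s+1)},
\]
which equals $n/N$ at $s=n$. For $s\ge n$, the logarithmic derivative of this expression in $s$ is
\[
\frac1{s+n}+\frac{2s}{s^2+n}-\frac1s-\frac1{s+1}\ \ge\ \frac1{s+n}+\frac1{s+1}-\frac1s\ \ge\ 0.
\]
So $g$ is convex on $[\tau_0^2,1]$ and tangent to the line $nt/N$ at $\tau_0^2$. The function $h_N(\sqrt t)$ follows this line up to $\tau_0^2$ and follows $g$ afterwards, which proves all the assertions.
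\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Let $e_1,\dots,e_N$ be unit vectors in a real Hilbert space, with Gram matrix $G$. Consider the set
\[
K:=\Bigl\{\bigl(\ip{\xi_i}{e_j}-\ip{\xi_j}{e_i}\bigr)_{i<j}:\ \xi_i\perp e_i,\ |\xi_i|\le\sigma_i\Bigr\}.
\]
For antisymmetric $A$,
\[
\sum_{i<j}A_{ij}\bigl(\ip{\xi_i}{e_j}-\ip{\xi_j}{e_i}\bigr)
=\sum_i\Bigl\langle\xi_i,\sum_jA_{ij}(e_j-G_{ij}e_i)\Bigr\rangle.
\]
The vector $\sum_jA_{ij}(e_j-G_{ij}e_i)$ is orthogonal to $e_i$, and its squared norm is $\sum_{j,l}A_{ij}A_{il}(G_{jl}-G_{ij}G_{il})$. Maximizing over each $\xi_i$ separately shows that the right side of \eqref{main} is the support function of $K$ at $(A_{ij})_{i<j}$.

a) In $L^2(\mu)$ take $e_i=\sqrt{p_i}$ and $\xi_i=(x-m_i)\sqrt{p_i}$. Then $G=(\rho_{ij})$, $\xi_i\perp e_i$, $|\xi_i|\le\sigma_i$, and
\begin{align}\label{comm}
\ip{\xi_i}{e_j}-\ip{\xi_j}{e_i}=(m_j-m_i)G_{ij}.
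\end{align}
So $((m_j-m_i)G_{ij})_{i<j}\in K$, and \eqref{main} follows.

b) Choose $e_i\in\R^N$ with Gram matrix $G$. Now $K$ is compact and convex, so \eqref{main} and the separation theorem give $((m_j-m_i)G_{ij})_{i<j}\in K$. Thus there are vectors $\xi_i\perp e_i$ with $|\xi_i|\le\sigma_i$ that satisfy \eqref{comm}. Put $f_i=m_ie_i+\xi_i$ and
\[
C_0=G,\qquad C_1=(\ip{e_i}{f_j})_{i,j},\qquad C_2=(\ip{f_i}{f_j})_{i,j}.
\]
Equation \eqref{comm} says exactly that $C_1$ is symmetric. Hence $(C_{r+s})_{r,s=0}^1$ is the Gram matrix of $e_1,\dots,e_N,f_1,\dots,f_N$. Moreover, $(C_1)_{ii}=m_i$ and $(C_2)_{ii}\le m_i^2+\sigma_i^2$. Lemma~\ref{lem1} with $k=1$ gives the required $\bP$.

c) The set $\cG$ is compact and nonempty. Let $G^*$ minimize $\Phi[G]$ on it, and let $\bP^*$ be the tuple given by b). By a), the monotonicity of $\Phi$, and Lemma~\ref{lem2},
\begin{align}\label{chain}
\inf_{\cP[M]}\Phi\ \ge\ \Phi[G^*]\ \ge\ \Phi(\bP^*)\ \ge\ \inf_{\oP[M]}\Phi\ =\ \inf_{\cP[M]}\Phi.
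\end{align}
So equality holds throughout.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
For a tuple $\bP$, write $z(x):=(\sqrt{p_1(x)},\dots,\sqrt{p_N(x)})^{\mathrm T}$.

a) If $\bP\in\cP[M]$, then the matrices $C_l=\int x^lzz^{\mathrm T}\dd\mu$ satisfy \eqref{lmi}, since the block matrix is the Gram matrix of the functions $x^r\sqrt{p_i}$. Also $C_0=(\rho_{ij})$. Now choose $C^*\in\cC[M]$ minimizing $\Phi[C_0]$, and let $\bP^*\in\oP[M]\cap\cP_{kN}$ be given by Lemma~\ref{lem1}. Then \eqref{chain} holds with $C_0^*$ in place of $G^*$.

b) Suppose that \eqref{L} holds. Then $\phi_i\ge0$, so the coefficient of $x^{2k}$ in $\phi_i$ is nonnegative. For $\bP\in\oP[M]$ it follows that
\begin{align}\label{weak}
0\le\int z^{\mathrm T}Lz\dd\mu=\sum_i\int\phi_i\dd P_i-\sum_{i,j}w_{ij}\rho_{ij}
\le\sum_iM_i(\phi_i)-\sum_{i,j}w_{ij}\rho_{ij}.
\end{align}
This gives ``$\ge$'' in \eqref{dual}.

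For the converse, let $\mathcal K$ be the convex cone of all arrays $M'$ whose Hankel matrices are positive semidefinite, with no normalization of $m'_{i,0}$. For $M'\in\mathcal K$ define $\cC[M']$ by \eqref{lmi}. This set is compact, and it contains a sequence of diagonal matrices. The function
\[
v(M'):=\max_{C\in\cC[M']}\operatorname{tr}(WC_0)
\]
is therefore finite, concave and positively homogeneous on $\mathcal K$. By a), $v(M)=\sum_{i,j}w_{ij}-\Phi_W^*$.

Since $M$ is an interior point of $\mathcal K$, there is a linear functional $\ell$ with $v(M')\le v(M)+\ell(M'-M)$ on $\mathcal K$. Taking $M'=0$ and $M'=2M$ gives $\ell(M)=v(M)$, and so $v\le\ell$. Write $\ell(M')=\sum_iM_i'(\phi_i)$ with polynomials $\phi_i$ of degree at most $2k$. For $x\in\R$ and $y\in\R^N$, the sequence $C_l=x^lyy^{\mathrm T}$ belongs to $\cC[M']$, where $m'_{i,l}=y_i^2x^l$. Hence
\[
y^{\mathrm T}Wy\le v(M')\le\ell(M')=\sum_iy_i^2\phi_i(x).
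\]
Thus the $\phi_i$ satisfy \eqref{L}, and $\sum_iM_i(\phi_i)=v(M)$.

c) If $\Phi_W^*=0$, then by a) some $\bP\in\oP[M]$ has $\Phi_W(\bP)=0$. Connectedness gives $P_1=\dots=P_N$, so the moments of orders below $2k$ agree. Conversely, suppose that they agree. Let $Q$ represent a row of $M$ with the smallest top moment. Then $(Q,\dots,Q)\in\oP[M]$, and Lemma~\ref{lem2} gives $\Phi_W^*=0$.

d) Fix optimal polynomials in \eqref{dual}. Every minimizer $\bP\in\oP[M]$ gives equality throughout \eqref{weak}. Hence
\begin{align}\label{slack}
L(x)z(x)=0\quad\mu\text{-a.e.},\qquad
\int x^{2k}\dd P_i=m_{i,2k}\quad\text{whenever }\deg\phi_i=2k.
\end{align}
In particular, all $P_i$ are carried by $U:=\{x\in\R:\det L(x)=0\}$. The matrix $L(x)\succeq0$ is irreducible and has nonpositive off-diagonal entries. By the Perron--Frobenius theorem, its kernel at each $x\in U$ is spanned by one vector with positive entries.

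Suppose that $\det L$ vanishes identically. If some $\phi_i$ is nonconstant, then for sufficiently large $x<x'$ we have $\phi_j(x)\le\phi_j(x')$ for all $j$, strictly for $j=i$. A positive vector $y\in\ker L(x')$ then satisfies $y^{\mathrm T}L(x)y<0$, contrary to \eqref{L}. So $L$ is constant. By \eqref{slack}, the densities of a minimizer are then proportional to each other, and hence equal. This contradicts $\Phi_W^*>0$.

Thus $\det L$ is a nonzero, nonnegative polynomial of degree at most $2kN$. All its real roots are multiple, so $|U|\le kN$. If $N=2$, then $|U|\le2k$, and the moments of orders $0,\dots,2k-1$ determine each $P_i$.

Now let $k=1$ and $w_{ij}=w_iw_j$ for $i\ne j$. Put $\chi_i=\phi_i+w_i^2>0$. Then
\[
L=\diag(\chi_1,\dots,\chi_N)-ww^{\mathrm T},\qquad
\det L=F\prod_i\chi_i,\quad\text{where } F:=1-\sum_i\frac{w_i^2}{\chi_i}.
\]
Each $\chi_i$ is constant or has two nonreal conjugate zeros. Let $Z$ be the set of all these zeros. The polynomial $F(x)\prod_{\zeta\in Z}(x-\zeta)$ is nonzero and nonnegative, has degree at most $|Z|$, and vanishes on $U$. Hence $2|U|\le|Z|$.

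For $u\in U$, the kernel of $L(u)$ is spanned by $(w_i/\chi_i(u))_i$. So every minimizer has the form $P_i(\{u\})=t_uw_i^2/\chi_i(u)^2$. Consider two minimizers, with coefficients $t_u$ and $t_u'$. If $\zeta$ is a zero of $\chi_i$, then by \eqref{slack} their $i$-th measures have the same moments of orders $0,1,2$. Integrating $(x-\bar\zeta)^2$ against both gives
\[
\sum_{u\in U}\frac{t_u-t_u'}{(u-\zeta)^2}=0\qquad(\zeta\in Z).
\]
As a rational function of $\zeta$, the left side has a numerator of degree at most $2|U|-2<|Z|$. It therefore vanishes identically, and $t_u=t_u'$ for all $u$.

e) Take $\bm Q=(Q_1,\dots,Q_N)$ with $k$ atoms each and pairwise disjoint supports, and let $M$ be its moment data. All the Hankel matrices are singular, so $\oP[M]=\{\bm Q\}$ by the proof of Lemma~\ref{lem2}. This example already needs $kN$ points.

To obtain nondegenerate data, let $M_\epsilon$ consist of the moments of $(1-\epsilon)Q_i+\epsilon\,\mathcal N(0,1)$. Take any $\bP^\epsilon\in\oP[M_\epsilon]$ with $\epsilon\to0$. The moments of order $2k$ are bounded, so these measures are tight. By uniform integrability and Fatou's lemma, every weak limit point lies in $\oP[M]$. Hence $\bP^\epsilon\to\bm Q$ weakly. Fix disjoint open neighborhoods of the $kN$ atoms. For small $\epsilon$, every member of $\oP[M_\epsilon]$ must then charge all of them. Its components also cannot all be equal, so $\Phi_W^*>0$.
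\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
We use the identity
\begin{align}\label{avg}
N(N-1)\,\overline{H^2}(\bP)=N^2-\sum_{i,j}\rho_{ij}=N^2-\int\Bigl(\sum_i\sqrt{p_i}\Bigr)^2\dd\mu.
\end{align}

a) By scaling, assume $a=1$. The Cauchy--Schwarz inequality and Lemma~\ref{lem3} give
\[
\Bigl(\sum_i\sqrt{p_i(x)}\Bigr)^2\le S(b)\sum_i\bigl((x-m_i)^2+b^2\bigr)p_i(x).
\]
Integrating and optimizing over $b$, we get $\frac1N\sum_{i,j}\rho_{ij}\le\Lambda(\sigma)$. By \eqref{avg}, this is \eqref{sep}.

For sharpness, put $S_2(b)=\sum_{n\in\mathbb Z}(n^2+b^2)^{-2}$ and $\psi(n)=S_2(b)^{-1/2}(n^2+b^2)^{-1}$. The probability mass function $\psi^2$ on $\mathbb Z$ has mean zero and variance $S(b)/S_2(b)-b^2$. This variance is continuous in $b$ and tends to $0$ as $b\to0$. It tends to infinity as $b\to\infty$, since $S(b)\sim\pi/b$ and $S_2(b)\sim\pi/(2b^3)$. Choose $b$ for which it equals $s^2$, and let $P_i(\{n\})=\psi(n-i)^2$. By monotone convergence, as $N\to\infty$,
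\[
\frac1N\sum_{i,j}\rho_{ij}=\sum_{|l|<N}\Bigl(1-\frac{|l|}N\Bigr)\sum_n\psi(n)\psi(n+l)
\ \longrightarrow\ \frac{S(b)^2}{S_2(b)}=(s^2+b^2)S(b)\ge\Lambda(s).
\]

b) Put $n=N-1$ and translate so that $\sum_im_i=0$. Then $|m_i|^2=r^2:=na^2/(2N)$ and $\ip{m_i}{m_j}=-r^2/n$ for $i\ne j$. Also $\tau^2=r^2/(r^2+\sigma^2)$. Take $\mu=\frac1N\sum_iP_i$, so that $y(x):=(p_i(x)/N)_i$ is a probability vector. In the notation of Lemma~\ref{lem4},
\[
\Bigl|\sum_iy_im_i\Bigr|^2=r^2t(y),\qquad
\int|x|^2\dd\mu=r^2+\sigma^2,\qquad
\overline{H^2}(\bP)=\int\eta(y)\dd\mu.
\]
The Cauchy--Schwarz inequality gives
\begin{align}\label{cs}
r^4=\Bigl(\int\Bigl\langle x,\sum_iy_im_i\Bigr\rangle\dd\mu\Bigr)^2\le(r^2+\sigma^2)\,r^2\int t(y)\dd\mu.
\end{align}
Thus $\int t(y)\dd\mu\ge\tau^2$. Lemma~\ref{lem4} and Jensen's inequality now give \eqref{simplex}.

To attain the bound, put $\theta=\max(\tau,\tau_0)$, $\lambda=\tau^2/\theta^2$ and $u_j=\theta m_j/\tau^2$. Define
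\[
P_i(\{u_i\})=\lambda\frac{1+n\theta}N,\qquad
P_i(\{u_j\})=\lambda\frac{1-\theta}N\quad(j\ne i),\qquad
P_i(\{0\})=1-\lambda.
\]
The mean of $P_i$ is $\lambda\theta u_i=m_i$, and its second moment is $r^2/\tau^2=r^2+\sigma^2$. Every pair has $H^2=\lambda h_N(\theta)=h_N(\tau)$. The atom at $0$ is absent when $\tau\ge\tau_0$.

Finally, suppose that $\tau<\tau_0$ and that equality holds in \eqref{simplex}. Then equality holds in \eqref{cs}, and the two ends of \eqref{scalar} agree $\mu$-almost everywhere. So $x=\kappa\sum_iy_i(x)m_i$ almost everywhere for some $\kappa>0$, and $y(x)$ is $y^0$ or a permutation of $y^{\tau_0}$. These cases correspond to $x=0$ and to $x\in\{\kappa\tau_0m_1,\dots,\kappa\tau_0m_N\}$. Both have positive mass, since $0<\int t(y)\dd\mu<\tau_0^2$. Up to a factor, $\sum_jm_j=0$ is the only linear relation among the $m_j$. As $\mu$ has mean zero, the $N$ nonzero points have equal masses. Hence $\mu$ has exactly $N+1$ atoms.
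\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Put $n=N-1$ and $a_{ij}=|m_i-m_j|$. If $\sigma_i>0$ and $a_{ij}>0$, let $R_{ij}$ be the two-point measure with mean $m_i$, variance $2\sigma_i^2$ and an atom at $m_j$. This atom has mass $2\sigma_i^2/(2\sigma_i^2+a_{ij}^2)$. Otherwise let $R_{ij}$ be the point mass $\delta_{m_i}$. The measures
\[
P_i=\frac12\delta_{m_i}+\frac1{2n}\sum_{j\ne i}R_{ij}
\]
form a member of $\oP[M]$. If $a_{ij}=0$, then $\rho_{ij}\ge1/2$. Otherwise the atoms at $m_i$ and $m_j$ give
\[
\rho_{ij}\ge\frac{\sigma_i}{\sqrt{2n(2\sigma_i^2+a_{ij}^2)}}+\frac{\sigma_j}{\sqrt{2n(2\sigma_j^2+a_{ij}^2)}}\ge\frac{\rho_{ij}^*}{2\sqrt n}.
\]
This proves the lower bound.

For the upper bound, fix distinct means and let a common standard deviation $\sigma$ tend to zero. By \eqref{pair}, $\rho_{jl}\to0$ for $j\ne l$, uniformly on $\oP[M]$. Inequality \eqref{main} with $A_{ij}=\operatorname{sign}(m_j-m_i)$ gives
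\[
\sum_{i<j}a_{ij}\rho_{ij}\le\sigma\sum_i\Bigl(\sum_{j,l\ne i}\rho_{jl}\Bigr)^{1/2}=N\sigma(\sqrt n+o(1)).
\]
On the other hand, $\sum_{i<j}a_{ij}\rho^*_{ij}=N\sigma(n+o(1))$. Hence $c_N\le1/\sqrt n$.
\end{proof}

\section{Open problems}
Proposition~\ref{prop} determines $c_N$ up to a factor of two, and the tightness of \eqref{pair} says that $c_2=1$.
\begin{problem}
Is $c_N=1/\sqrt{N-1}$ for every $N$?
\end{problem}
In the setting of Theorem~\ref{thm2}d), relation \eqref{slack} fixes a finite set carrying all minimizers, and it fixes their likelihood ratios on that set. We have proved that the masses are also fixed only in the two cases stated there.
\begin{problem}
Is the minimizer in Theorem~\ref{thm2}d) unique for every $N$, every $k$ and every weight matrix?
\end{problem}

\end{document}
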